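\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Sharp Overdrive-Delay Threshold between Global Stability and PSPACE-Hardness in Lossless Constant Off-Time Converter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparator overdrive delay is known to stabilize a single current-mode loop against sensor interference. This note treats any number of lossless constant off-time converters whose switching edges ring into one another's sensors, assuming that each nominal on-time can contain a comparator decision. Every converter has a conserved phase. A spectral condition on the delays and the crosstalk amplitudes makes all trajectories with the same phases merge, whatever the crosstalk waveforms are. The condition is also necessary for this guarantee if the network is strongly connected, the periods are equal, and the off-times exceed the delays. For identical converters with slope $m$, comparator constant $k$, and total amplitude at most $A$ per sensor, $km\ge 8A^2$ stabilizes every network. For each $km<8A^2$, with an off-time of at least seven delays, deciding global stability at given phases is PSPACE-hard. The strict spectral condition also ensures convergence from bounded initial errors in a multiphase buck converter with a small droop resistance and a large output time constant.
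\end{abstract}

\section{Introduction}
A real comparator integrates its input overdrive before it switches. Cui, Qian, and Avestruz \cite{note} model this behavior by a saturating integral with threshold $k=V_{\text{th}}\tau_c$. For one constant off-time loop with slope $m$, they give the sufficient stability condition $k\ge 4A^2/m+B$, where $A$ bounds the interference and $B$ bounds its integral. The control conditioning framework and its hardware validation are in \cite{partI,partII}, and the voltage loop of a single converter is treated in \cite{large}. In these works the interference is a prescribed waveform or a sector-bounded uncertainty within one loop.

When converters share a board or a die, each sensor also receives the ringing of the other converters. The interference then depends on the state, since moving one edge moves later edges throughout the network. The converters need not have a common frequency, and the ringing may last for many cycles. We ask how much overdrive delay such a network needs and what can happen with less. To our knowledge, neither question has been answered before.

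The first answer is a condition on the signless Laplacian of the crosstalk graph. In its strict form it leaves only a quasi-periodic steady state at the free-running frequencies. The second answer is that, arbitrarily close to the threshold $km=8A^2$ on its lower side, crosstalk can run any Boolean circuit. Unless $\mathrm{P}=\mathrm{PSPACE}$, no efficient test for global stability at given phases is exact there, even if all waveforms are known.

Several tools are borrowed. The maximum formula for the saturating integral is Skorokhod's \cite{skorokhod}, and the weighted maximum norm is the one used for chaotic relaxation \cite{chazan}. Computation with pulse times is studied in \cite{maass}. Convergence is PSPACE-hard for several discrete networks \cite{jaggard,chistikov}, and we reject invalid dual-rail words as in \cite{chistikov}. Reading an analog level with skewed inverters comes from metastability masking \cite{ffl}. A contraction threshold that coincides with the onset of hardness is known for the hard-core model \cite{sly}.

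Section~II states the model and proves the criterion, its necessity, and the hardness result. Section~III closes the voltage loop. Section~IV applies the criterion to two layouts.

\section{Theory}
\subsection{Network Model}
For $i=1,\dots,N$, let $e_i$ be the inductor current of converter $i$ minus its constant command, in sensor units. It rises with slope $m_i>0$ while the switch is on. After the turn-off edge $t_{i,n}$, it falls with slope $m_i'>0$ for a fixed time $T_i$, and the switch then turns on again. As in \cite{note}, the slopes are constant. The interference at sensor $i$ is
\begin{equation}\label{eq:w}
w_i(t)=\sum_{j=1}^N\sum_n h_{ij}(t-t_{j,n}).
\end{equation}
Each $h_{ij}$ is a Borel function that vanishes for $t\le0$ and is bounded in magnitude by a decaying exponential. It includes the ringing of the turn-on edge that follows $T_j$ later. The term $h_{ii}$ is the converter's own ringing.

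\begin{definition}
An increasing sequence $(\tau_n)$ is a \emph{$T$-train} if $\tau_{n+1}-\tau_n\ge T$. The \emph{amplitude} $\|h\|_T$ is the supremum of $\sum_n|h(t-\tau_n)|$ over all $t$ and all $T$-trains.
\end{definition}
For a waveform that lasts less than $T$, this is its peak magnitude. We assume $\|h_{ij}\|_{T_j}\le A_{ij}$ and put $A_i=\sum_jA_{ij}$, so that $|w_i|\le A_i$. No bandwidth limit is imposed.

The comparator integrator is empty at each turn-on instant $t_{\text{on}}$. The switch turns off when the saturating integral
\begin{equation}
X_i(t)=\max_{t_{\text{on}}\le s\le t}\int_s^t\bigl(e_i(x)+w_i(x)\bigr)\,dx
\end{equation}
first reaches $k_i>0$. A trajectory starts from arbitrary currents, switch states, and integrator states, with arbitrary $T_j$-trains of past edges. Since \eqref{eq:w} is causal, it is determined edge by edge. Define
\begin{equation}
d_i=\sqrt{2k_i/m_i},\qquad P_i=T_i(1+m_i'/m_i),\qquad Y_i=m_id_i-2A_i .
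\end{equation}
Here $d_i$ is the nominal overdrive delay and $P_i$ is the nominal period. Throughout the note, the nominal on-time is assumed to contain a comparator decision:
\begin{equation}\label{eq:room}
P_i-T_i>d_i+2A_i/m_i .
\end{equation}

During an on-interval, $e_i(t)=m_i(t-p)$ for some $p$. An off-interval increases $p$ by exactly $P_i$, regardless of when it begins. The cycles can therefore be numbered so that the $n$th ramp is
\begin{equation}\label{eq:ramp}
e_i(t)=m_i(t-p_{i,n}),\qquad p_{i,n}=\varphi_i+nP_i,\qquad 0\le\varphi_i<P_i .
\end{equation}
This is volt-second balance written in absolute time. Interference moves the edges along these ramps but cannot move the ramps. We call the conserved quantities $\varphi=(\varphi_i)$ the \emph{phases}.

\begin{definition}
The network is \emph{globally stable at $\varphi$} if any two trajectories with phases $\varphi$ satisfy $t_{i,n}-\tilde t_{i,n}\to0$ as $n\to\infty$, for every $i$.
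\end{definition}
Their peak currents then merge as well. By \eqref{eq:ramp}, trajectories with different phases cannot merge in both edges and currents. For $N=1$, the phase is only a choice of time origin.

\subsection{Stability Criterion}
\begin{theorem}\label{thm:stable}
Given a network satisfying \eqref{eq:room}, suppose that there are positive numbers $\rho_i$ with
\begin{equation}\label{eq:crit}
2\sum_jA_{ij}(\rho_i+\rho_j)\le m_id_i\,\rho_i,\qquad i=1,\dots,N.
\end{equation}
Then the network is globally stable at every $\varphi$, for all waveforms with $\|h_{ij}\|_{T_j}\le A_{ij}$. If all the inequalities are strict, every trajectory converges exponentially to a steady state
\begin{equation}\label{eq:qp}
t^*_{i,n}=p_{i,n}+U_i\bigl((\varphi_j-p_{i,n})_{j\ne i}\bigr),
\end{equation}
where $U_i$ is Lipschitz and has period $P_j$ in the argument with index $j$. The steady-state peak currents are thus quasi-periodic, and they are constant if all periods are equal.
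\end{theorem}

\begin{proof}
We use three lemmas. The index $i$ is dropped in the first two.

\begin{lemma}\label{lem:settle}
After finitely many cycles, every on-interval begins with $e\le-A$. We call such a cycle \emph{settled}.
\end{lemma}
\begin{proof}
Let an on-interval begin at $e_v$. Once $e$ reaches $\max\{e_v,A\}$, the integrand is at least $m$ times the time elapsed since that instant. Hence the peak is at most $\max\{e_v,A\}+md$. By \eqref{eq:room}, the off-interval lowers $e$ by $m(P-T)=md+2A+c_0$ with $c_0>0$. The next valley is at most $\max\{e_v,A\}-2A-c_0$, and iteration proves the claim.
\end{proof}

In a settled cycle with ramp $m(t-p)$, the integrator stays empty until $p-A/m$. The edge therefore occurs at the first time $\theta(w)$ at which
\[
X(t)=\max_{s\le t}\int_s^t\bigl(m(x-p)+w(x)\bigr)\,dx
\]
equals $k$. We call $[p-A/m,\;p+d+A/m]$ the \emph{window} of the cycle.

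\begin{lemma}\label{lem:comp}
If $|w|\le A$, then $|\theta(w)-p-d|\le A/m$. If also $|\tilde w|\le A$, $Y>0$, and $\Delta=\theta(\tilde w)-\theta(w)\ge0$, then
\begin{equation}\label{eq:comp}
Y\Delta+\frac m2\Delta^2\le\sup_{p-A/m\le s\le\theta(w)}\left|\int_s^{\theta(w)}(w-\tilde w)\,dx\right| .
\end{equation}
\end{lemma}
\begin{proof}
The state $X$ is nondecreasing in $w$, and $\theta(\pm A)=p+d\mp A/m$. This gives the first claim. At $\theta=\theta(w)$, the state $\tilde X$ falls short of $k$ by at most the right side of \eqref{eq:comp}. For $t\ge\theta$, its integrand is at least $m(t-p)-A\ge Y+m(t-\theta)$. Integration over $[\theta,\theta+\Delta]$ gives \eqref{eq:comp}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\tau,\tilde\tau$ be $T$-trains with the same index set and bounded difference, and put $\tau^\zeta=(1-\zeta)\tau+\zeta\tilde\tau$. Then
\begin{align}
&\left|\int_s^t\sum_n\bigl(h(x-\tilde\tau_n)-h(x-\tau_n)\bigr)\,dx\right|\nonumber\\
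&\qquad\le\int_0^1\sum_n|\tilde\tau_n-\tau_n|\bigl(|h(s-\tau_n^\zeta)|+|h(t-\tau_n^\zeta)|\bigr)\,d\zeta
\le2\|h\|_T\sup_n|\tilde\tau_n-\tau_n| .\label{eq:shift}
\end{align}
\end{lemma}
\begin{proof}
Using a primitive of $h$, the integral of the $n$th term equals $\int_{\tau_n}^{\tilde\tau_n}\bigl(h(s-y)-h(t-y)\bigr)dy$. Substitute $y=\tau_n^\zeta$ and sum. The last inequality holds because $\tau^\zeta$ is a $T$-train.
\end{proof}

\noindent(1) \emph{Global stability.} Condition \eqref{eq:crit} reads $2\sum_jA_{ij}\rho_j\le Y_i\rho_i$, and it implies $Y_i>0$. For two trajectories with the same phases, put $D_i=\limsup_n|t_{i,n}-\tilde t_{i,n}|$. This is finite by Lemmas~\ref{lem:settle} and~\ref{lem:comp}. The ringing of the edges before any fixed cycle tends to zero. Applying \eqref{eq:shift} to the later edges and then \eqref{eq:comp}, we obtain
\begin{equation}\label{eq:D}
Y_iD_i+\frac{m_i}2D_i^2\le2\sum_jA_{ij}D_j .
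\end{equation}
If $i$ maximizes $D_i/\rho_i$, the right side is at most $Y_iD_i$. Hence $D_i=0$, and all $D_j$ vanish.

\noindent(2) \emph{Steady state.} Assume strict inequalities. Let $\mathcal B$ be the set of families $\tau=(\tau_{i,n})$, $n\in\mathbb Z$, with $|\tau_{i,n}-p_{i,n}-d_i|\le A_i/m_i$. By \eqref{eq:room}, their rows are $T_i$-trains, and each turn-on precedes the next window. Let $\Theta(\tau)_{i,n}$ be the firing time on ramp $(i,n)$ under the interference generated by $\tau$. Then $\Theta$ maps $\mathcal B$ into itself, and its fixed points are trajectories.

Call a positive function $\omega$ a \emph{$\mu$-weight} if $\omega(x)\le e^{\mu|x-y|}\omega(y)$ for all $x,y$, and define
\[
|\Delta|_\omega=\sup_{i,n}\frac{|\Delta_{i,n}|}{\rho_i\,\omega(p_{i,n})} .
\]
Put $R_0=\max_i(d_i+A_i/m_i)$. For $s$ in window $(i,n)$ and $\tau^\zeta\in\mathcal B$, we have $|p_{j,l}-p_{i,n}|\le|s-\tau^\zeta_{j,l}|+2R_0$. Lemmas~\ref{lem:comp} and~\ref{lem:shift} give
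\begin{equation}\label{eq:contract}
|\Theta(\tau)-\Theta(\tilde\tau)|_\omega\le\kappa|\tau-\tilde\tau|_\omega,\qquad
\kappa=\max_i\frac{2e^{2\mu R_0}}{Y_i\rho_i}\sum_j\|e^{\mu t}h_{ij}\|_{T_j}\,\rho_j .
\end{equation}
By exponential decay, $\|e^{\mu t}h_{ij}\|_{T_j}\to\|h_{ij}\|_{T_j}$ as $\mu\to0$. Fix $\mu>0$, below the decay rates of the waveforms, with $\kappa<1$. With $\omega=1$, the contraction principle gives a unique fixed point $t^*$.

The equation $\tau=\Theta(\tau)$ is invariant under time shifts and under renumbering the cycles of a converter. Moving the time origin to $p_{i,n}$ and using uniqueness gives \eqref{eq:qp} and the periodicity of $U_i$. Now change every phase by at most $a$, and let $\Delta$ be the change in $t^*-p$. Edge $(j,l)$ moves by at most $|\Delta_{j,l}|+2a$ relative to $p_{i,n}$. The same estimate with $\omega=1$ yields $|\Delta|_\omega\le\kappa(|\Delta|_\omega+2a/\min_j\rho_j)$. Thus $U_i$ is Lipschitz.

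\noindent(3) \emph{Rate.} Let $\tau\in\mathcal B$ agree with a given trajectory for all large $n$. The two differ only in early edges, whose ringing decays exponentially. By Lemma~\ref{lem:comp}, $|\tau_{i,n}-\Theta(\tau)_{i,n}|\le ce^{-\mu p_{i,n}}$ for large $n$. After increasing $c$, this holds for all $n$. For the $\mu$-weight $\omega(x)=e^{-\mu x}+\vartheta$ with $\vartheta>0$, the distance $|\tau-t^*|_\omega$ is finite, and \eqref{eq:contract} bounds it by $c/(1-\kappa)$. Letting $\vartheta\to0$ proves exponential convergence.
\end{proof}

With $\rho_i=1$, criterion \eqref{eq:crit} becomes the local rule
\begin{equation}\label{eq:local}
k_im_i\ge8A_i^2,
\end{equation}
which involves neither the size nor the topology of the network. An integral bound as in \cite{note} can also be used. Suppose that all integrals of $w_i$ over intervals are bounded in magnitude by $B_i<k_i$. Then every settled edge satisfies $m_i(\theta-p)\ge\sqrt{2m_i(k_i-B_i)}$, so $Y_i$ can be replaced by $\sqrt{2m_i(k_i-B_i)}-A_i$ in \eqref{eq:comp}. Step (1) then gives global stability for $k_i\ge9A_i^2/(2m_i)+B_i$. The sharpness results below concern amplitude bounds alone.

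\subsection{Necessity of the Criterion}
\begin{theorem}\label{thm:nec}
Given a network satisfying \eqref{eq:room}, assume that $[A_{ij}]$ is irreducible, that all periods equal $P$, and that $T_j>d_i$ for all $i,j$. If \eqref{eq:crit} has no positive solution, then for every $\varphi$ there are waveforms with $\|h_{ij}\|_{T_j}\le A_{ij}$ that produce a subharmonic of period $2P$. For these waveforms, the network is not globally stable at $\varphi$.
\end{theorem}
\begin{proof}
Measure time within a cycle by its \emph{offset} from the earliest possible edge, $t^0=p+d-A/m$. The window begins at offset $-d$. Write $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:step}
Let $Y>0$, $a_j\ge0$, $\sum_ja_j=A$, and $s_j>-Y/m$. The equation
\begin{equation}\label{eq:gate}
mdz+\frac m2z^2=2\sum_ja_j(z-s_j)^+
\end{equation}
has exactly one root $z\ge0$, and $z=0$ if all $s_j\ge0$. If $w(t^0+x)=\sum_ja_j\operatorname{sgn}(s_j-x)$ almost everywhere on $[-d,z]$, the edge has offset $z$.
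\end{lemma}
\begin{proof}
The left side minus the right side is nonpositive at $0$ and has slope at least $Y$ on $[0,\infty)$. This gives the root. The integrand is $m(x+d)$ before the first step and at least $mx+Y>0$ after it. Hence the integrator does not saturate, and $X=m(d+x)^2/2-2\sum_ja_j(x-s_j)^+$ is increasing. Setting $X=md^2/2$ gives \eqref{eq:gate}.
\end{proof}

Suppose first that all $Y_i>0$. Let $\rho>0$ be a Perron vector of $\Gamma=[2A_{ij}/Y_i]$, with eigenvalue $\lambda$. Since \eqref{eq:crit} means $\Gamma\rho\le\rho$, we have $\lambda>1$. If some $Y_i\le0$, multiply all $A_{ij}$ by a common factor below one. As this factor increases to the first value at which some $Y_i$ vanishes, $\lambda\to\infty$, because $i$ lies on a cycle of the graph. We may therefore assume $Y_i>0$ and $\lambda>1$ in all cases.

Choose $\eta>0$ with $d_i+2\eta<T_j$ for all $i,j$, and put $L_{ij}=t^0_{i,n}-t^0_{j,n-3}$, which does not depend on $n$. For small $\varepsilon>0$, define
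\[
h_{ij}(L_{ij}+x)=A_{ij}\operatorname{sgn}(-\varepsilon\rho_j-x),\qquad -d_i-\eta\le x\le\eta,
\]
and $h_{ij}=0$ elsewhere. The waveform is causal because $L_{ij}-d_i-\eta>P/2-\eta>0$. It lasts less than $T_j$, so its amplitude is $A_{ij}$ and successive pulses do not overlap.

Let the edges of cycle $n-3$ have offsets $z_j\in[0,\eta]$. On the offsets $[-d_i,\eta]$ of cycle $n$, the interference has the form in Lemma~\ref{lem:step} with $s_j=z_j-\varepsilon\rho_j$. If all $z_j=0$, the new offsets $\bar z_i$ solve
\[
Y_i\bar z_i+m_i\bar z_i^2/2=\varepsilon\lambda Y_i\rho_i .
\]
For small $\varepsilon$, this gives $\varepsilon\rho_i<\bar z_i<\eta$. If instead $z=\bar z$, all $s_j$ are positive and the new offsets vanish. Since the lag of three cycles is odd, the alternating sequence $0,\bar z,0,\bar z,\dots$ is a trajectory. Its shift by one period has the same phases and does not merge with it.
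\end{proof}

Let $Q=\operatorname{diag}(A_i)+[A_{ij}]$ be the signless Laplacian of the crosstalk graph, with spectral radius $\lambda(Q)$. For identical converters, \eqref{eq:crit} reads $2Q\rho\le md\rho$. Under the assumptions of Theorem~\ref{thm:nec}, global stability for all waveforms therefore holds if and only if
\begin{equation}\label{eq:Q}
km\ge2\lambda(Q)^2 .
\end{equation}

\subsection{Dynamics below the Threshold}
\begin{theorem}\label{thm:hard}
Given identical converters with parameters $m,k,T,P$ and an amplitude $A$ satisfying \eqref{eq:room}, assume $T\ge7d$ and $km<8A^2$. There is a finite set $\mathcal H$ of waveforms, each a finite sum of damped sinusoids for $t>0$, with the following properties. Consider networks in which each sensor receives at most two waveforms from $\mathcal H$, of total amplitude at most $A$.
\begin{enumerate}
\item[(a)] Deciding from the wiring diagram whether such a network is globally stable at $\varphi=0$ is PSPACE-hard.
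\item[(b)] For some $c>0$ and infinitely many $N$, such a network of $N$ converters has a trajectory whose pattern of high and low peak currents is periodic, with a least period of at least $2^{c\sqrt N}$ cycles.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $A'<A$ with $2<km/A'^2<8$, and use units in which $m=A'=1$. Then $2<d<4$ and $T>14$. Offsets in cycle $n$ are measured from $nP+d-1$. Fix $g,\gamma$, a number $\beta>0$, and an integer $K$ such that
\[
1<\gamma<g<\frac2{d-2},\quad 2\beta<\min\{1,d-2\},\quad (d-2)g+g^2\beta\le2,\quad\gamma^{2K}\ge5 .
\]
Put $\ell=2K+1$. We will then choose $\varepsilon>0$ small, and $\eta>0$ small in terms of $\varepsilon$. None of these constants depends on the network.

\noindent(1) \emph{Waveforms.} Let $S$ interpolate linearly between the values $0,1,1,-1,-1,0$ at the points $-9,-8,0,\eta,4,5$, and vanish elsewhere. A \emph{gate} with threshold $b\in[\beta/5,\beta]$ and lag $\nu\in\{1,\ell+1\}$ is a converter that receives
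\begin{equation}\label{eq:lib}
h(t)=\bigl(S(t-\nu P+b)+r(t)\bigr)/f,\qquad\|r\|_T\le\eta,
\end{equation}
from each of $f\in\{1,2\}$ distinct input converters. The lag is $1$ unless stated otherwise.

We choose $r$ so that $h$ is a sum of damped sinusoids. To do so, extend $e^tS(t-\nu P+b)$ periodically from a long interval $[0,H]$, approximate it uniformly within $\eta'$ by a trigonometric polynomial, and multiply by $e^{-t}$. The error is at most $\eta'e^{-t}$ on $[0,H]$ and at most $c_1e^{-t}$ afterwards, with $c_1$ independent of $H$. Its amplitude is below $\eta$ for large $H$ and small $\eta'$. Only finitely many thresholds are used below, so $\mathcal H$ is finite.

The total amplitude at a sensor is at most $1+\eta\le A$. Settled offsets lie in $[-\eta,2+\eta]$, and the window lies in $[-5,3]$. Put $Y=d-2-2\eta>0$.

\noindent(2) \emph{Gates.} Let $x_j$ be the offsets of the inputs $\nu$ cycles earlier. Throughout the window, the argument of $S$ lies in $[-8,4]$, and the trapezoids of other cycles vanish. The interference thus differs from the step function of Lemma~\ref{lem:step}, with $a_j=1/f$ and $s_j=x_j-b$, by at most $9\eta$ in $L^1$ on the window. By Lemma~\ref{lem:comp}, the output offset is within $9\eta/Y\le\varepsilon$ of the root $z\in[0,2]$ of
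\[
dz+z^2/2=\frac2f\sum_j(z+b-x_j)^+ .
\]
This root is zero if all $x_j\ge b$. For an \emph{inverter} ($f=1$) with input $x<b$, it satisfies $(d-2)z+z^2/2=2(b-x)$. Since $b-x\le2\beta$, the choice of $\beta$ gives $z\ge g(b-x)$. For $f=2$ and $x_1<b$, we have $z(d-1+z/2)\ge b-x_1$, so $z\ge(b-x_1)/4$.

Call an offset \emph{low} if it is at most $\varepsilon$, \emph{$b$-high} if it is at least $b+\varepsilon$, and \emph{high} if it is $\beta$-high. For small $\varepsilon$, we obtain four rules.
\begin{itemize}
\item If all inputs of a gate with threshold $b$ are $b$-high, its output is low.
\item An inverter with threshold $b$ and a low input has a $\gamma b$-high output.
\item An inverter with threshold $\beta$ and input at most $\beta/2$ has a $\beta/5$-high output.
\item A two-input gate with threshold $\beta$ and at least one low input has a $\beta/5$-high output.
\end{itemize}
By the first two rules, a chain of $2K$ inverters with thresholds $\min\{\beta,\gamma^l\beta/5\}$, $l=0,\dots,2K-1$, maps low to low and $\beta/5$-high to high. This restoration of levels is the step that needs $km<8A^2$.

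A \emph{stage} is one gate followed by this chain. We use three kinds.
\begin{itemize}
\item NOT starts with an inverter of threshold $\beta$. Its output is high if its input is at most $\beta/2$, and low if its input is high.
\item NOT$'$ starts with an inverter of threshold $\beta/4$ and lag $\ell+1$. Its output is low if its input exceeds $\beta/2$, and high if its input is low.
\item NAND starts with a two-input gate of threshold $\beta$. Its output is high if one input is low, and low if both are high.
\end{itemize}
Form AND as a NAND followed by a NOT, OR as a NAND of two NOTs, and a buffer as two NOTs in series. These three modules and NOT$'$ all take $2\ell$ cycles.

\noindent(3) \emph{Circuits.} A \emph{codeword} is a binary word of fixed length made of the pairs $01$ and $10$. Let $F$ be a Boolean map that sends each codeword to a codeword or to $0$, and every other word to $0$. By De Morgan's laws and padding, a circuit of size $n_F$ for $F$ becomes a layered circuit of size $O(n_F^2)$, made of AND, OR, and buffers acting on the input bits and their negations. Build it from the modules above. Produce each positive literal by a buffer and each negative literal by NOT$'$, and connect the outputs back to the inputs.

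Let $\Lambda$ be the number of cycles around this loop, and let $x[n]$ be the vector of output offsets. Define the word $\sigma[n]$ by $\sigma_a[n]=1$ exactly when $x_a[n]>\beta/2$. Once all cycles are settled, the following hold.
\begin{enumerate}
\item[(i)] If $F_a(\sigma[n])=0$, then $x_a[n+\Lambda]$ is low.
\item[(ii)] If every entry of $x[n]$ is low or high, every stage takes its Boolean value as the signal passes, and $x[n+\Lambda]$ is the low/high encoding of $F(\sigma[n])$.
\end{enumerate}
Claim (ii) follows from the stage rules. For (i), each literal that is false at $\sigma[n]$ is low, whatever the analog value of $x[n]$ is. An AND is low when one input is low, an OR is low when both are, and a buffer preserves low. Induction over the layers shows that every false module is low.

\noindent(4) \emph{If $F$ has a cycle of codewords, the network is not globally stable.} Choose a periodic sequence of codewords with $\sigma[n+\Lambda]=F(\sigma[n])$. It assigns a Boolean value to every converter in every cycle. Give the past edges offset $0$ or $1$ according to these values, and choose the currents so that $\varphi=0$. By the gate rules, the pattern continues forever. The same construction for the fixed point $0$ gives a second trajectory, and the two do not merge.

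\noindent(5) \emph{Otherwise, the network is globally stable.} By (i), $\sigma[n+\Lambda]\le F(\sigma[n])$ in every coordinate. Changing a $1$ to a $0$ destroys a codeword. Hence $\sigma[n+\Lambda]$ either equals $F(\sigma[n])$ or is not a codeword. Since there is no cycle of codewords, $F(\sigma[n])=0$ for all large $n$, and by (i) all outputs are eventually low. By (ii), all trajectories then have the same constant logical pattern.

Take two trajectories, define $D_i$ as in \eqref{eq:D}, and put $D=\max_iD_i$. By \eqref{eq:D}, $D_i$ is at most $G=2(1+\eta)/Y>1$ times the largest $D_j$ among the inputs of $i$. In each stage, one of the last two inverters has an input that is $b$-high for its own threshold $b$. For this inverter, $S$ starts to fall at an offset of at least $\varepsilon$, while the edge occurs at an offset of at most $\varepsilon$. In \eqref{eq:comp}, the two interference signals therefore differ only through $r$, and Lemma~\ref{lem:shift} gives $D_i\le2\eta D/Y$.

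It follows that $D_i\le2\eta GD/Y$ at every stage output. Every backward path reaches a stage output within $\ell$ links, so
\[
D\le2\eta G^{\ell+1}D/Y .
\]
As $\eta\to0$, both $G$ and $1/Y$ stay bounded. For small $\eta$, this forces $D=0$.

\noindent(6) \emph{Reduction.} Take a deterministic polynomial-space machine and an input, with configurations described by $s$ bits. Let a codeword hold a configuration and an $s$-bit counter. If the configuration accepts, $F$ returns the initial configuration with counter zero. Otherwise, $F$ advances the machine and increments the counter, or returns $0$ if either step is impossible. Every cycle of codewords must pass through the reset, so one exists exactly when the machine accepts. The wiring diagram can be built in polynomial time, and PSPACE is closed under complement. This proves (a).

For (b), let $F$ increment a counter modulo $2^s$. Its circuit has size $O(s)$, so $N=O(s^2)$. Step (4) gives a periodic pattern that takes at least $2^s$ distinct values.
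\end{proof}

\section{Stability with the Output Voltage Loop Closed}
We now let the slopes and commands vary with a shared output voltage $v$. Consider a synchronous buck converter with $N$ lossless legs, input voltage $V$, switch states $q_i\in\{0,1\}$, and a constant load current $J$:
\begin{equation}
L_i\frac{di_i}{dt}=Vq_i-v,\qquad C\frac{dv}{dt}=\sum_ii_i-J .
\end{equation}
Put $1/L=\sum_i1/L_i$ and $\xi=(v-v_0)/R$, where $0<v_0<V$ and $R$ is the droop resistance. Leg $i$ has the command $I_i-(L/L_i)\xi$, and $e_i$ is its current minus this command. The comparators and the crosstalk are as in Section~II. The nominal parameters are $m_i=(V-v_0)/L_i$ and $P_i=VT_i/(V-v_0)$. Define
\[
E=\sum_i(e_i+I_i)-J,\qquad\varepsilon_1=\frac R{V-v_0},\qquad\varepsilon_2=\frac L{RC(V-v_0)} .
\]
The exact equations become
\begin{equation}\label{eq:clock}
RC\dot\xi=E-\xi,\qquad\dot e_i=m_i\dot\chi-\frac V{L_i}(1-q_i),\qquad
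\dot\chi\triangleq1-\varepsilon_1\xi+\varepsilon_2(E-\xi),
\end{equation}
with $\chi(0)=0$. Since $VT_i/L_i=m_iP_i$, the $n$th ramp is $e_i=m_i(\chi-p_{i,n})$. The phases are thus still conserved when they are read on the common clock $\chi$.

\begin{theorem}\label{thm:volt}
Given this converter, fix all data except $R$ and $C$. Assume \eqref{eq:room} and the strict form of \eqref{eq:crit}. For every $M$ there is $\varepsilon_0>0$ such that the following holds when $\varepsilon_1,\varepsilon_2\le\varepsilon_0$. If $|\xi(0)|\le M$ and $|e_i(0)|\le M$ for all $i$, then $\chi$ increases to infinity. The edges, currents, and output voltage, read on this clock, converge exponentially to a steady state determined by $\varphi$. If the off-times are equal, the steady state is periodic in time, with one cycle of each leg per period.
\end{theorem}
\begin{proof}
Choose $\alpha>0$ so that \eqref{eq:room} holds with $A_i+2\alpha$ in place of $A_i$, and $2\sum_jA_{ij}\rho_j<(Y_i-2\alpha)\rho_i$. Let $\delta\in(0,1/2)$ be small in terms of $\alpha$, and put $u=dt/d\chi$. Except in the last paragraph, all constants are independent of $R$ and $C$.

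\noindent(1) \emph{Bounds.} As long as $|u-1|\le\delta$, the slopes of $e_i$ are within $O(\delta)$ of their nominal values. The peak bound and the drop in Lemma~\ref{lem:settle} then change by $O(\delta)$, so that proof still applies and bounds $e_i$ from above. An edge can occur only when $e_i\ge-A_i$, so $e_i$ is also bounded from below. Hence $E$ is bounded, and so is $\xi$ by \eqref{eq:clock}. This gives $|\dot\chi-1|\le c\varepsilon_0$. For small $\varepsilon_0$, continuity shows that $|u-1|\le\delta$ holds forever, and all late cycles are settled.

\noindent(2) \emph{A fixed-point equation.} Consider pairs $(\tau,u)$ in which $u$ is a continuous function of $\chi\in\mathbb R$ with $|u-1|\le\delta$, and the clock readings of the edges satisfy $|\tau_{i,n}-p_{i,n}-d_i|\le(A_i+2\alpha)/m_i$. In real time $t=\int u\,d\chi$, these edges form $T_i$-trains, and each turn-on precedes the next window. For $\tau_{i,n}\le\chi<\tau_{i,n+1}$, put
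\begin{equation}\label{eq:e}
e_i(\chi)=m_i(\chi-p_{i,n})-\frac V{L_i}\min\Bigl\{T_i,\int_{\tau_{i,n}}^\chi u\Bigr\}.
\end{equation}
This function is bounded and continuous. Let $\xi$ be the unique bounded solution of $RC\,d\xi/d\chi=u(E-\xi)$, which satisfies $|\xi|\le\sup|E|$. Set $\hat u=1/(1-\varepsilon_1\xi+\varepsilon_2(E-\xi))$. Let $\hat\tau_{i,n}$ be the clock reading at which the comparator fires on the ramp $m_i(\chi-p_{i,n})$ under the interference generated by $(\tau,u)$.

To estimate $\hat\tau_{i,n}$, put the origin of real time at $\chi=p_{i,n}$. On the window for amplitude $A_i+\alpha$, the ramp differs from $m_it$ by $O(\delta)\le\alpha$. Before that window, the integrand is nonpositive. Lemma~\ref{lem:comp} therefore applies with amplitude $A_i+\alpha$, and conversion to a clock reading adds $O(\delta)$. Thus $(\tau,u)\mapsto(\hat\tau,\hat u)$ maps the set of pairs into itself for small $\varepsilon_0$. Its fixed points are trajectories.

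\noindent(3) \emph{Contraction.} Let $\omega$ be a $\mu$-weight, where $\mu=\min\{\mu_0,1/(4RC)\}$ and $\mu_0$ is small. For two pairs, put $a=|\Delta\tau|_\omega$ and $b=\sup|\Delta u|/\omega$. The real-time position of edge $(j,l)$ is $\int_{p_{i,n}}^{\tau_{j,l}}u$. It changes by at most
\[
(1+\delta)\rho_j\,a\,\omega(p_{j,l})+b\,\omega(p_{i,n})\,ye^{\mu y},\qquad y=|\tau_{j,l}-p_{i,n}| .
\]
In \eqref{eq:shift}, $y$ is at most a constant plus twice the magnitude of the argument of $h_{ij}$. The exponential decay of $h_{ij}$ therefore absorbs the factor $ye^{\mu y}$. The ramp on the window and the conversion to a clock reading each change by at most $cb\,\omega(p_{i,n})$. As in \eqref{eq:contract}, with $Y_i-2\alpha$ in place of $Y_i$, we obtain
\[
\hat a\le\kappa a+cb,
\]
where $\kappa<1$ for small $\delta$ and $\mu_0$.

Formula \eqref{eq:e} is continuous across the edges, and it is Lipschitz in the data within a bounded distance of $\chi$. Hence $|\Delta E|\le c(a+b)\omega$. With tildes for the second pair,
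\[
RC\,\frac{d\Delta\xi}{d\chi}+u\,\Delta\xi=u\,\Delta E+(\tilde E-\tilde\xi)\,\Delta u .
\]
The kernel of this equation at lag $y$ is at most $e^{-y/(2RC)}/(RC)$, whose integral against $e^{\mu y}$ is at most $4$. It follows that $|\Delta\xi|\le c(a+b)\omega$ and
\[
\hat b\le c\varepsilon_0(a+b).
\]
For small $\varepsilon_0$, the map is a contraction in the norm $a+2cb$. With $\omega=1$, it has a unique fixed point.

\noindent(4) \emph{Convergence.} Extend the late part of a given trajectory backward to a pair of the above kind. This pair satisfies the fixed-point equation up to $O(e^{-\mu\chi})$, since the only errors come from the early edges and the initial value of $\xi$. The weight $e^{-\mu\chi}+\vartheta$ gives exponential convergence as in Theorem~\ref{thm:stable}. The bounds in step (3) transfer it to the currents and to $v$. If all $P_i=P$, translation by $P$ in $\chi$ maps the fixed point to itself by uniqueness. It then has period $\int_0^Pu\,d\chi$ in time.
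\end{proof}

\section{A Case Study on Crosstalk in Two Multi-Converter Layouts}
We evaluate \eqref{eq:Q} with the sensed slope $m=6.667\times10^5$~V/s and the $30$~mV interference level used in \cite{note}. The converters are identical, with a nominal on-time above $270$~ns and an off-time above $180$~ns. For constant on-time valley control, the two intervals exchange roles. All values below are computed from the formulas.

First place any number $N\ge3$ of converters in a ring. Each sensor receives $18$~mV from its own converter and $6$~mV from each neighbor. Then $\lambda(Q)=60$~mV, and the smallest comparator constant that works for all waveforms is
\[
V_{\text{th}}\tau_c=10.8~\text{V}\!\cdot\!\text{ns},\qquad d=180~\text{ns},
\]
for every $N$.

Next surround one converter by seven others. Each sensor receives $2$~mV from its own converter, and each link to the center carries $4$~mV in both directions. The central sensor again receives $30$~mV. The vector with entry $7$ at the center and $1$ elsewhere is a Perron vector of $Q$, with $\lambda(Q)=36$~mV. The requirement drops to
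\[
V_{\text{th}}\tau_c=3.89~\text{V}\!\cdot\!\text{ns},\qquad d=108~\text{ns}.
\]
The single-loop rule of \cite{note}, applied to the central sensor, would ask for $5.4~\text{V}\!\cdot\!\text{ns}+B$. The network needs less because the outer converters respond only weakly to a timing error at the center.

\section{Conclusion}
In lossless constant off-time converters with sufficient on-time, crosstalk moves the switching edges along fixed ramps, and the overdrive delay limits how far one edge can move another. These two facts give a global stability criterion for networks of any size. The criterion is exact under the assumptions of Theorem~\ref{thm:nec}, and its strict form extends to the droop-controlled converter of Theorem~\ref{thm:volt}. For identical converters with long off-times, $km=8A^2$ separates guaranteed stability from PSPACE-hardness. Resistive losses, which let the phases drift, and the exact threshold for unequal periods are not covered here.

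\begin{thebibliography}{11}
\bibitem{note} X.~Cui, G.~Qian, and A.-T.~Avestruz, ``A note on comparator-overdrive-delay conditioning for current-mode control,'' arXiv:2206.09340.
\bibitem{partI} X.~Cui and A.-T.~Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach, Part I: Modeling and analysis,'' arXiv:2206.10518, 2022.
\bibitem{partII} X.~Cui and A.-T.~Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach, Part II: Implementation and hardware,'' arXiv:2206.10523, 2022.
\bibitem{large} X.~Cui and A.-T.~Avestruz, ``Large-signal stability guarantees for cycle-by-cycle controlled dc-dc converters,'' arXiv:2205.10155, 2022.
\bibitem{skorokhod} A.~V.~Skorokhod, ``Stochastic equations for diffusion processes in a bounded region,'' \emph{Theory of Probability and Its Applications}, vol.~6, pp.~264--274, 1961.
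\bibitem{chazan} D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra and Its Applications}, vol.~2, pp.~199--222, 1969.
\bibitem{maass} W.~Maass, ``Lower bounds for the computational power of networks of spiking neurons,'' \emph{Neural Computation}, vol.~8, pp.~1--40, 1996.
\bibitem{jaggard} A.~D.~Jaggard, N.~Lutz, M.~Schapira, and R.~N.~Wright, ``Dynamics at the boundary of game theory and distributed computing,'' arXiv:1509.02955, 2015.
\bibitem{chistikov} D.~Chistikov, G.~Lisowski, M.~Paterson, and P.~Turrini, ``Convergence of opinion diffusion is PSPACE-complete,'' arXiv:1912.09864, 2019.
\bibitem{ffl} S.~Friedrichs, M.~F\"ugger, and C.~Lenzen, ``Metastability-containing circuits,'' arXiv:1606.06570, 2016.
\bibitem{sly} A.~Sly, ``Computational transition at the uniqueness threshold,'' in \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}, pp.~287--296, 2010.
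\end{thebibliography}
\end{document}
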